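# HOW SIMPLY CAN THE PERSLAY GENERALIZATION BOUND BE PROVED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

PersLay turns the persistence diagram of a graph into a vector that a neural network can classify. The main theorem of *How well does persistent homology generalize on graphs?* bounds the generalization error of this classifier by a PAC-Bayesian analysis. We give a short, self-contained proof whose only probabilistic tools are Hoeffding's inequality and one union bound. The idea is to subtract rank-one matrices, taken from a fixed finite list, from the weights until the remainder has small spectral norm. Each subtraction lowers the squared Euclidean norm, so few are needed. The resulting bound has explicit constants, replaces the factor $h\ln(lh)$ by $h+\ln l$ for width $h$ and depth $l$, and contains no logarithm of the sample size.

## 1 INTRODUCTION

Persistent homology summarizes a graph by a multiset of points in the plane, called its persistence diagram. PersLay (Carrière et al., 2020) learns a vector representation of this diagram. Followed by a feedforward network, it forms the PersLay Classifier (PC).

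Theorem 1 of *How well does persistent homology generalize on graphs?*, cited below as [PH], states that with probability at least $1-\delta$ over $m$ samples, all weights $w$ satisfy

$$L_{D,0}(\mathrm{PC}_w)\le L_{S,\gamma}(\mathrm{PC}_w)+\mathcal O\left(\sqrt{\frac{l^2M^2h\ln(lh)\,|w|_2^2\,\beta^{2(l+1)}+\ln\frac{lMm}{\delta}}{\gamma^2m}}\right).\tag{1}$$

Here $\gamma$ is the margin, $\beta$ controls the norms of the layers, and $M$ depends on the components of PersLay.

The proof in [PH] adds Gaussian noise to the weights, controls the noise by matrix concentration, and applies a derandomized PAC-Bayes theorem. It then covers an interval of values of $\beta$ by a grid and treats both ends separately. We show that one deterministic approximation of the weights makes this machinery unnecessary.

### 1.1 Our contributions

We prove the bound for all the point transformations and aggregations analyzed in [PH], with the same $M$ and $\beta$. Two lemmas suffice. Lemma 1 is the usual perturbation estimate, which the original proof also needs. Lemma 2 is a greedy approximation of the weights, and it is the source of the simplification. Both are proved from scratch.

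Two conventions are implicit in (1). Its constant cannot be uniform when $\gamma\to\infty$ and $\delta\to0$ together, and $h$ must account for the number of parameters of the weight function. Appendix B shows that (1) is false without either convention. Our bound has absolute constants for all $\gamma$ and $\delta$.

### 1.2 Related works

**PAC-Bayes.** The argument of [PH] adapts that of Neyshabur et al. (2018) and uses a matrix tail bound of Tropp (2012). Brilliantov et al. (2024) develop this approach into a compositional framework that includes PersLay. For feedforward networks, Yi et al. (2026) remove the factor $\ln(lh)$ using anisotropic posteriors and concentration of Gaussian quadratic forms. Our Lemma 1 follows the layerwise induction of Neyshabur et al. (2018) and [PH].

**Compression.** The closest earlier argument, and the simplest we know for bounds of this type, is that of Arora et al. (2018, Section 2.2). They recover the feedforward bound up to logarithms by truncating singular values, rounding the factors, and counting. Wei & Ma (2019, Lemma B.3) carry out such a count in detail. Neither paper treats PersLay. We keep their plan of approximating and counting, but replace truncation and rounding by a single loop.

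**Greedy approximation.** The potential argument in Lemma 2 is the one behind the perceptron mistake bound (Novikoff, 1962) and the matrix decomposition of Frieze & Kannan (1999). Zhang (2002) used mistake bounds to cover linear function classes. The order of the resulting covering estimate also follows from the dual Sudakov inequality (Pajor & Tomczak-Jaegermann, 1986), and the net estimate for the spectral norm is standard (Vershynin, 2018, Chapter 4). We claim none of these devices as new. Our contribution is the proof of (1) obtained by running the greedy argument on all weight blocks at once.

## 2 PRELIMINARIES

This section fixes the model and the loss. We write $|\cdot|_2$ for the Euclidean norm and $\|\cdot\|_2$ for the spectral norm.

**PersLay.** Each graph $G\in\mathcal G$ has a finite diagram $\mathcal D(G)$ of points in $\mathbb R^2$. PersLay maps it to the vector $x_0\in\mathbb R^q$ with coordinates

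$$x_0[r]=\mathrm{AGG}\,\{\!\{\omega(p)\,\varphi_p(t_r)\mid p\in\mathcal D(G)\}\!\},\qquad 1\le r\le q.$$

Here AGG is the sum, the mean, or the $k$th largest value. Missing values are padded with zeros, and an empty diagram gives zero. The weight function $\omega$ has parameter vector $W^\omega$. The point transformation $\varphi$ has parameter vector $W^\varphi=(t_1,\dots,t_q)$ and is one of

$$\Lambda_p(t)=\max\{0,\,p[2]-|t-p[1]|\},\qquad \Gamma_p(t)=e^{-|t-p|_2^2/(2\tau^2)},\qquad \Psi_p(t)=\langle t,(p[1],p[2],1)\rangle,$$

where $t$ lies in $\mathbb R$, $\mathbb R^2$ and $\mathbb R^3$, respectively.

**PersLay Classifier.** Put $x_i=W_i\psi_i(x_{i-1})$ for $1\le i\le l$, with activations $\psi_i$ applied coordinatewise. The output is $\mathrm{PC}_w(G)=x_l\in\mathbb R^K$, where $K\ge2$ is the number of classes.

We view $w=(W_1,\dots,W_l,W^\varphi,W^\omega)$ as a list of $l+2$ matrix *blocks*, the last two having one column. Then $|w|_2$ is the Euclidean norm of all the entries, and $\|w\|$ denotes the **largest spectral norm of a block**. Set

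$$\beta=\max\{\|W_1\|_2,\dots,\|W_l\|_2,\ |W^\varphi|_2+1\}\ \ge 1.$$

**Margin-based loss.** The margin on a labeled graph is

$$\mu_w(G,y)=\mathrm{PC}_w(G)[y]-\max_{y'\ne y}\mathrm{PC}_w(G)[y'].$$

The loss $L_{D,\gamma}(\mathrm{PC}_w)$ is the probability of the event $\mu_w\le\gamma$ under the data distribution $D$. The loss $L_{S,\gamma}(\mathrm{PC}_w)$ is its frequency in the sample $S$.

**Hoeffding's inequality** (Hoeffding, 1963). Suppose a fixed event has probability $P$ and frequency $\hat P$ in $m$ i.i.d. trials. For $0<\alpha<1$, we have $P\le\hat P+\sqrt{\ln(1/\alpha)/(2m)}$ with probability at least $1-\alpha$.

## 3 GENERALIZATION BOUNDS

We list the assumptions, state the two lemmas and the theorem, and then compare with earlier proofs. Complete proofs are in Appendix A.

### 3.1 ASSUMPTIONS AND CONSTANTS

We work in the setting of [PH]:

1. $S$ consists of $m$ i.i.d. draws from $D$, and the filtration has no learned parameters.
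2. All layer widths, including $q$ and $K$, are at most $h$. The vector $W^\omega$, like $W^\varphi$, has at most $3h$ entries.
3. Each $\psi_i$ is 1-Lipschitz and satisfies $|\psi_i(x)|\le|x|$.
4. Every diagram point satisfies $|p|_2\le b$.
5. We have $|\omega(p)|\le1$, and $\omega(p)$ is $\mathrm{Lip}(\omega)$-Lipschitz in $W^\omega$.

The size of $W^\omega$ is implicit in [PH], whose Lemma 9 treats it as an $h$-dimensional vector. A longer $W^\omega$ is handled by increasing $h$. Assumption 3 is printed there as $\psi_i(x)\le|x|$ and used in the two-sided form above.

The constant $M$ of [PH] is defined as follows. For the sum, $A_1=A_2=\max_G\mathrm{card}\,\mathcal D(G)$, which we take to be finite and nonzero to avoid trivial cases. For the other aggregations, $A_1=1$ and $A_2=3$. The point transformation determines three more constants:

| $\varphi$ | $B_1$ | $C_1$ | $B_2$ |
|---|---|---|---|
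| $\Lambda$ | $\sqrt2$ | $\sqrt{8q}\,b$ | $1$ |
| $\Gamma$ | $0$ | $\sqrt q$ | $1/(\tau\sqrt e)$ |
| $\Psi$ | $\sqrt3(b+1)$ | $0$ | $\sqrt3(b+1)$ |

Then

$$M_1=A_1\max\{B_1,C_1\},\qquad M_2=A_2\max\{B_2,\,M_1\mathrm{Lip}(\omega)\},\qquad M=\max\{M_1,M_2\}\ge1.$$

### 3.2 A COUNTING BOUND FOR CLASSIFICATION WITH PERSLAY

The first lemma shows that it suffices to approximate the weights in the norm $\|\cdot\|$.

**Lemma 1.** *Let $\|w-v\|\le\varepsilon\le1/l$, and let $\beta$ be computed from $w$. For every graph $G$,*

$$|\mathrm{PC}_w(G)|_2\le M\beta^l\|W_l\|_2,\qquad |\mathrm{PC}_w(G)-\mathrm{PC}_v(G)|_2\le e(l+2)M\beta^{l+1}\varepsilon.$$

The second lemma supplies an approximation with a short description.

**Lemma 2.** *There is a set $\mathcal A$ of $N\le(l+2)9^{4h}$ parameter vectors, depending only on the shapes of the blocks, with the following property. For all $w$ and $\eta>0$, there are $a_1,\dots,a_n\in\mathcal A$ such that*

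$$0\le n\le|w|_2^2/\eta^2,\qquad \|w-\eta(a_1+\dots+a_n)\|\le2\eta.$$

*Proof sketch.* Take rank-one matrices built from $1/4$-nets of unit spheres. A remainder $u$ with $\|u\|>2\eta$ has inner product greater than $\eta$ with one of them. Subtracting $\eta$ times that matrix lowers $|u|_2^2$ by at least $\eta^2$. $\square$

Counting these descriptions gives the generalization bound.

**Theorem 1.** *Let $\gamma>0$ and $0<\delta<1$. With probability at least $1-\delta$ over $S$, every $w$ satisfies*

$$L_{D,0}(\mathrm{PC}_w)\le L_{S,\gamma}(\mathrm{PC}_w)+\sqrt{\frac{(12h+\ln l)R^2+\ln(1/\delta)}{2m}},\qquad R=\frac{44(l+2)M|w|_2\,\beta^{l+1}}{\gamma}.\tag{2}$$

*Proof sketch.* Apply Hoeffding's inequality to all the sums in Lemma 2, with $\eta$ ranging over a geometric sequence. Unless $L_{S,\gamma}(\mathrm{PC}_w)=1$, some sum of at most $R^2$ terms reproduces every output of $\mathrm{PC}_w$ to within $\gamma/4$. Its guarantee then transfers to $w$. $\square$

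### 3.3 DISCUSSION

**Recovering the original bound.** Since $h\ge2$ and $M\ge1$, we have $12h+\ln l=\mathcal O(h\ln(lh))$ and $\ln(1/\delta)\le\ln(lMm/\delta)$. Hence (2) implies (1) with a constant $\mathcal O(\max\{1,\gamma\})$, which is absolute for $\gamma\le1$.

The proof also shows that $R\ge1$ whenever $L_{S,\gamma}(\mathrm{PC}_w)<1$. So for fixed $\delta$, (1) holds with a constant independent of $\gamma$. Uniformity in both parameters is impossible, because (1) divides its confidence term by $\gamma^2$ (Appendix B).

**Comparison to other proofs.** Each proof in Table 1 uses a perturbation estimate and a union bound. They differ in what else they need.

Table 1: Further ingredients of each proof.

| Proof | Treatment of the weights | Probabilistic tools |
|---|---|---|
| [PH] | Gaussian noise with calibrated variance, and a KL computation | PAC-Bayes theorem, its derandomization, matrix concentration |
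| Low-rank route (Arora et al., 2018), with the count of Wei & Ma (2019) | Singular value truncation, a fine cover of each factor, and a separate high-rank case | Hoeffding |
| This work | One greedy loop over a fixed net | Hoeffding |

After a truncation, the factors must be rounded finely enough that the accumulated error stays small. In Lemma 2, the error of each step remains in the remainder, where later steps correct it. A net of constant precision therefore suffices, and there are no coefficients to round.

## 4 CONCLUSION AND LIMITATIONS

The PersLay bound follows from a perturbation estimate, a greedy approximation and a union bound. As in [PH], the filtration is fixed and the bound contains the factor $\beta^{l+1}$.

Sigmoid and SoftPlus are named in [PH], but they violate its activation hypothesis at $x=0$. Our proof covers them with $M+l\sqrt h$ in place of $M$. Indeed, $|\psi_i(0)|\le1$ gives $|\psi_i(x_{i-1})|_2\le(M+i\sqrt h)\beta^i$ by induction, and this replaces (3) below.

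## REFERENCES

[PH] *How well does persistent homology generalize on graphs?* Manuscript.

S. Arora, R. Ge, B. Neyshabur, and Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. *ICML*, 2018.

K. Brilliantov, A. H. Souza, and V. Garg. Compositional PAC-Bayes: Generalization of GNNs with persistence and beyond. *NeurIPS*, 2024.

M. Carrière, F. Chazal, Y. Ike, T. Lacombe, M. Royer, and Y. Umeda. PersLay: A neural network layer for persistence diagrams and new graph topological signatures. *AISTATS*, 2020.

A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19, 1999.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 1963.

B. Neyshabur, S. Bhojanapalli, and N. Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. *ICLR*, 2018.

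A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

A. Pajor and N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. *Proc. Amer. Math. Soc.*, 97, 1986.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

C. Wei and T. Ma. Improved sample complexities for deep networks and robust classification via an all-layer margin. arXiv:1910.04284, 2019.

X. Yi, G. Jin, X. Huang, and S. Jin. Towards a unified PAC-Bayesian framework for norm-based generalization bounds. arXiv:2601.08100, 2026.

T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2, 2002.

## A PROOFS FOR SECTION 3

**Proof of Lemma 1.** Let $s_r=\sup_{|p|_2\le b}|\varphi_p(t_r)|$. For $\Lambda$, $\Gamma$ and $\Psi$, this is at most $b$, $1$ and $(b+1)|t_r|_2$, respectively. In each case the vector $s=(s_1,\dots,s_q)$ satisfies $A_1|s|_2\le M_1\beta$.

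The map $t\mapsto\varphi_p(t)$ is $B_2$-Lipschitz. This is immediate for $\Lambda$ and $\Psi$. For $\Gamma$, the gradient has norm $z e^{-z^2/2}/\tau\le1/(\tau\sqrt e)$, where $z=|t-p|_2/\tau$.

If each input of AGG moves by at most $c$, its output moves by at most $A_1c$. For the $k$th largest value, this holds because it is monotone and commutes with adding a constant to all inputs. Also, AGG vanishes when all its inputs do. Hence $|x_0|_2\le A_1|s|_2\le M\beta$.

Mark quantities computed from $v$ by primes. The identity $\omega\varphi-\omega'\varphi'=(\omega-\omega')\varphi+\omega'(\varphi-\varphi')$ gives

$$|x_0[r]-x_0'[r]|\le A_1\big(\mathrm{Lip}(\omega)\,\varepsilon\,s_r+B_2|t_r-t_r'|_2\big).$$

Write $\Delta_i=|x_i-x_i'|_2$. Taking the Euclidean norm over $r$, we obtain

$$\Delta_0\le\big(\mathrm{Lip}(\omega)M_1\beta+A_1B_2\big)\varepsilon\le2M\beta\varepsilon.$$

For the linear layers, Assumption 3 and $|x_0|_2\le M\beta$ give

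$$|\psi_i(x_{i-1})|_2\le M\beta^i\qquad(1\le i\le l).\tag{3}$$

The case $i=l$ proves the first claim. Next,

$$x_i-x_i'=W_i'\big(\psi_i(x_{i-1})-\psi_i(x_{i-1}')\big)+(W_i-W_i')\psi_i(x_{i-1}),$$

so $\Delta_i\le(\beta+\varepsilon)\Delta_{i-1}+\varepsilon M\beta^i$. By induction, $\Delta_i\le(i+2)M\beta(\beta+\varepsilon)^i\varepsilon$. The second claim follows from $(\beta+\varepsilon)^l\le\beta^l(1+1/l)^l\le e\beta^l$. $\square$

**Proof of Lemma 2.** In each dimension $d$, fix a maximal set $\mathcal N_d$ of unit vectors at pairwise distances greater than $1/4$. Every unit vector is within $1/4$ of $\mathcal N_d$. The balls of radius $1/8$ around its points are disjoint and lie in a ball of radius $9/8$, so $|\mathcal N_d|\le9^d$.

Let $\mathcal A$ consist of the parameter vectors in which one block, of shape $d\times d'$, equals $yz^\top$ with $y\in\mathcal N_d$ and $z\in\mathcal N_{d'}$, and all other blocks vanish. These vectors have Euclidean norm one. Since $d+d'\le4h$, there are at most $(l+2)9^{4h}$ of them.

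For a block $U$, choose unit vectors with $y^\top Uz=\|U\|_2$. Moving $y$, and then $z$, to a nearest net point loses at most $\|U\|_2/4$ each time. Thus every parameter vector $u$ satisfies

$$\max_{a\in\mathcal A}\langle u,a\rangle\ge\|u\|/2.$$

Start from $u=w$. While $\|u\|>2\eta$, choose $a\in\mathcal A$ with $\langle u,a\rangle>\eta$ and replace $u$ by $u-\eta a$. Since

$$|u-\eta a|_2^2=|u|_2^2-2\eta\langle u,a\rangle+\eta^2<|u|_2^2-\eta^2,$$

the process stops after at most $|w|_2^2/\eta^2$ steps. $\square$

**Proof of Theorem 1.** Put $\eta_j=2^{-j}\gamma/(22(l+2)M)$. For all integers $j,n\ge0$ and all $a_1,\dots,a_n\in\mathcal A$, consider $v=\eta_j(a_1+\dots+a_n)$. This family does not depend on $S$.

Apply Hoeffding's inequality to each event $\mu_v\le\gamma/2$, with failure probability $\delta\,2^{-(j+1)}2^{-(n+1)}N^{-n}$. These probabilities sum to $\delta$. So with probability at least $1-\delta$, all such $v$ satisfy

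$$L_{D,\gamma/2}(\mathrm{PC}_v)\le L_{S,\gamma/2}(\mathrm{PC}_v)+\sqrt{\frac{(j+2)\ln2+n\ln(2N)+\ln(1/\delta)}{2m}}.\tag{4}$$

Fix a sample for which this holds, and take any $w$. If $2M\beta^l\|W_l\|_2\le\gamma$, then all margins are at most $\gamma$ by Lemma 1. In that case $L_{S,\gamma}(\mathrm{PC}_w)=1$ and (2) is trivial. Otherwise, since $\|W_l\|_2\le\min\{\beta,|w|_2\}$, we have

$$\gamma<2M\beta^{l+1}\qquad\text{and}\qquad R>22(l+2)\beta.\tag{5}$$

Choose $j\ge0$ with $\beta^{l+1}\le2^j<2\beta^{l+1}$. Lemma 2 with $\eta=\eta_j$ gives a vector $v$ in the family with

$$n\le R^2,\qquad \|w-v\|\le\frac{\gamma}{11(l+2)M\beta^{l+1}}\le\frac1l,$$

where the last inequality uses (5). By Lemma 1, the outputs of $\mathrm{PC}_w$ and $\mathrm{PC}_v$ differ by at most $e\gamma/11<\gamma/4$ on every graph. Hence $|\mu_w-\mu_v|\le\gamma/2$ everywhere, and

$$L_{D,0}(\mathrm{PC}_w)\le L_{D,\gamma/2}(\mathrm{PC}_v),\qquad L_{S,\gamma/2}(\mathrm{PC}_v)\le L_{S,\gamma}(\mathrm{PC}_w).\tag{6}$$

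Finally, (5) gives $j+2\le3+(l+1)\log_2\beta\le(l+4)\beta\le R^2$. Therefore

$$(j+2)\ln2+n\ln(2N)\le R^2\ln(4N)\le R^2\big(\ln(12l)+4h\ln9\big)\le R^2(12h+\ln l).$$

Substituting this and (6) into (4) proves (2). $\square$

## B NECESSITY OF THE TWO CONVENTIONS

These examples concern only the reading of (1) and are not used in the proof. Both take $l=q=1$, $K=h=2$, $b=1$, $\varphi=\Psi$, mean aggregation and the identity activation. The label is uniform and independent of the graph, so $L_{D,0}\ge1/2$ for every classifier.

**The constant cannot be uniform in both $\gamma$ and $\delta$.** Use one graph with a nonempty diagram, and let $\omega\equiv1/2$. For an integer $z\ge1$, put

$$t_1=(0,0,2z),\qquad W_1=(2z,0)^\top,\qquad \gamma=z^2,\qquad m=z^6,\qquad \delta=2^{-m-1}.$$

The output is $(2z^2,0)$. With probability $2^{-m}>\delta$, all sample labels equal $1$, and then $L_{S,\gamma}=0$. But $|w|_2^2\beta^4=\mathcal O(z^6)$, so the square root in (1) is $\mathcal O(z^{-2})$. No absolute constant makes (1) true as $z\to\infty$.

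**The size of $W^\omega$ must be counted.** Take the uniform distribution on $J=m^3$ graphs with distinct one-point diagrams $\{p_1\},\dots,\{p_J\}$. Single vertices with distinct filtration values give such diagrams under extended persistence. Index the coordinates of $W^\omega$ by $\sigma\in\{\pm1\}^J$, with standard basis vectors $e_\sigma$, and set

$$\omega(p_i)=\sum_\sigma\sigma_i\max\{0,\ \tfrac12-|W^\omega-e_\sigma|_2\},$$

with $\omega=0$ at all other points. The summands have disjoint supports, so $|\omega|\le1/2$ and $\mathrm{Lip}(\omega)\le1$.

With $t_1=(0,0,2)$, $W_1=(1,-1)^\top$ and $W^\omega=e_\sigma$, the output on graph $i$ is $(\sigma_i,-\sigma_i)$. With probability at least $1-1/(2m)$, the sampled graphs are distinct, and then some $\sigma$ gives $L_{S,1}=0$. Yet $|w|_2$, $\beta$ and $M$ do not depend on $m$. So (1) with $h=2$, $\gamma=1$ and $\delta=1/2$ fails for large $m$.
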